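\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\LL{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal sparse complements for Katz centrality of dense, weighted, undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Katz ranking of a network can be read off its complement by giving the Katz parameter a negative sign. The complement of a very dense unweighted network is sparse, but that of a weighted network is typically full, and discarding its light edges may spoil the ranking. We ask how many edges of the complement must be kept if they may be reweighted, and if one sparse graph has to serve every value of the parameter. We consider undirected networks with $n$ nodes, weights in $[0,1]$, possibly loops, and spectral radius at least a fixed fraction of $n$. For $\eps\le 1/n$, we prove that
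\[ (2+o(1))\,n\,\frac{\log(1/\eps)}{\log\log(1/\eps)} \]
edges suffice to obtain every score with relative error $\eps$, over the whole admissible range of the parameter. This bound is optimal, including the constant $2$, as long as it is $o(n^2)$. If moreover $\eps\le n^{-5}$, its order stays optimal when one only has to rank correctly the pairs of nodes whose scores differ by a factor of at least $1+\eps$. We also find the sharp dependence on the Frobenius norm of the complement. In particular, for $\eps=n^{-a}$ with fixed $a\ge5$, $O(n)$ edges suffice in the worst case precisely when the root mean square weight of the complement is polynomially small in $n$.
\end{abstract}

\textbf{Keywords:} Katz centrality, weighted network, complement graph, negative parameter, sparsification, eigenvector centrality

\section{Introduction}

Many tasks in network analysis come down to sorting the nodes of a graph by a \emph{centrality measure}, that is, by a vector of non-negative scores. Katz centrality \cite{Katz} scores a node by counting the walks that leave it, a walk of length $k$ being discounted by $t^k$. The parameter $t$ may vary between $0$ and the reciprocal of the spectral radius. As it does, the ranking moves from that of degree centrality to that of eigenvector centrality \cite{BK}.

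The scores solve a linear system, which is cheap to handle when the graph is sparse. Noferini and Wood \cite{NW} observed that sparsity of the \emph{complement} is just as good, because Katz centrality with parameter $-t$ on the complement is proportional to Katz centrality with parameter $t$ on the graph. One sparse matrix therefore encodes all the Katz rankings of a very dense unweighted network. For weighted networks, such as the correlation networks of finance, the identity survives but the complement is usually full. The remedy proposed in \cite{NW} is to delete the edges of the complement whose weight is below a threshold. That paper proves that a small enough threshold preserves a ranking without ties, and points out that such a threshold may fail to leave a sparse graph. This suggests a question. \emph{If the edges of the complement may be selected and reweighted freely, how many are needed to reproduce Katz centrality, to a given accuracy, for all values of $t$ at once?}

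We are not aware of earlier work on this question. The effect of sparsification on centralities has been studied experimentally \cite{Chen,PCR}, and weight perturbations that enforce a given Katz vector at one value of $t$ are computed in \cite{CDM}. The closest general guarantees come from spectral sparsification, which approximates a graph in operator norm to accuracy $\eps$ with $O(n/\eps^2)$ edges \cite{BSS,RR}, and can also respect $O(n)$ linear constraints on the weights \cite{LWZ}. However, some two of $n$ positive scores always differ by at most a fraction $1/(n-1)$ of the largest one, and at such accuracies $n/\eps^2$ exceeds the number of edges of the complete graph. Sparsifiers that preserve a few Laplacian eigenpairs exactly are studied in \cite{BST}. We also impose exact linear constraints, but mainly on a Krylov space.

This article answers the question for undirected networks with weights in $[0,1]$ and spectral radius at least $pn$, where $p>0$ is fixed. Let $\beta$ bound the root mean square weight of the complement. Our main message is that the right number of edges is asymptotically $\kappa n$, where
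\[ (\beta/\sqrt{\kappa})^{\kappa}\approx\eps . \]
The dependence on $1/\eps$ is thus less than logarithmic, and no spectral gap is needed. Section \ref{sec:background} fixes the notation. In Section \ref{sec:upper} we prove the upper bound for $\eps\le1/n$, with loops in Theorem \ref{thm:main} and without them in Theorem \ref{thm:loopless}. Theorem \ref{thm:direct} gives the same bound, for every $\eps$, when the original graph is reweighted instead. Section \ref{sec:lower} contains the lower bounds, for graphs with loops. Theorem \ref{thm:lowerscores} shows that the leading constant is sharp when $\kappa\to\infty$ and $\kappa=o(n)$. Theorem \ref{thm:lowerranks} shows that, for $\eps\le n^{-5}$ and large $\kappa$, asking only for the ranking saves at most a constant factor, even if negative weights, directed edges and a change of parameter are allowed. These results concern the existence and size of sparse complements: our constructions read the whole network, and we do not claim that they speed up a single Katz computation.

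\section{Background material}\label{sec:background}

We identify a weighted undirected graph, possibly with loops, with its symmetric non-negative adjacency matrix. The vector of all ones is $e$, and $e_1,\dots,e_n$ is the canonical basis of $\R^n$. Inequalities and absolute values of vectors are meant entrywise. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2,\|\cdot\|_\infty$ for the usual vector norms and the matrix norms they induce. Logarithms are natural.

\begin{definition}
An \emph{edge} of a symmetric matrix $M$ is a pair $i\le j$ with $M_{ij}\ne0$. A \emph{reweighting} of $M$ is a symmetric non-negative matrix all of whose edges are edges of $M$.
\end{definition}

\begin{definition}
For $0<p<1$ and $0<\beta\le1$, let $\G(n,p,\beta)$ be the set of symmetric matrices $A\in[0,1]^{n\times n}$ such that $\rho(A)\ge pn$ and the \emph{complement} $B=ee^T-A$ satisfies $\|B\|_F\le\beta n$.
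\end{definition}

The first condition holds whenever the average entry of $A$ is at least $p$, and the second is void for $\beta=1$. Throughout, $p$ is fixed, and $C$ denotes a positive constant that depends only on $p$ and may change from line to line.

We call $t$ \emph{admissible} if $0<t<\rho(A)^{-1}$. Katz centrality, and negative parameter Katz centrality on the complement, are respectively
\[ w(t)=(I-tA)^{-1}e,\qquad v(t)=(I+tB)^{-1}e. \]
They are linked by the following consequence of the Sherman--Morrison formula, which underlies \cite[Theorem 3.1]{NW}. If $X$ is any real matrix, $t>0$, and $u=(I-tX)^{-1}e$ exists and is non-negative, then $I+t(ee^T-X)$ is invertible and
\begin{equation}\label{eq:SM}
\bigl(I+t(ee^T-X)\bigr)^{-1}e=\frac{u}{1+te^Tu}.
\end{equation}
In particular $v$ is a positive multiple of $w$. Note that $w\ge e$, and that $0<v\le e$ because $v=e-tBv$.

\begin{definition}
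Let $0<\eps<1$. A symmetric non-negative matrix $B_0$ is an \emph{$\eps$-complement} of $A$ if, for every admissible $t$, the matrix $I+tB_0$ is invertible and $v_0(t)=(I+tB_0)^{-1}e$ satisfies $|v_0(t)-v(t)|\le\eps v(t)$.

A symmetric non-negative matrix $A_0$ is an \emph{$\eps$-sparsifier} of $A$ if, for every admissible $t$, the matrix $I-tA_0$ is invertible and $w_0(t)=(I-tA_0)^{-1}e$ satisfies $|w_0(t)-w(t)|\le\eps w(t)$.
\end{definition}

In either case, two nodes are ranked correctly as soon as the ratio of their Katz scores exceeds $(1+\eps)/(1-\eps)$. The whole ranking is therefore recovered at every $t$ for which the gap $\min_{i\ne j}|w_i-w_j|/\max_iw_i$, used in \cite[Theorem 3.8]{NW}, exceeds $2\eps$.

\begin{definition}
We denote by $\kappa=\kappa(\eps,\beta)$ the least integer $k\ge2$ such that $(\beta/\sqrt k)^k\le\eps$.
\end{definition}

For fixed $\beta$ and $\eps\to0$, one has $\kappa=(2+o(1))\log(1/\eps)/\log\log(1/\eps)$. Set $\psi(k)=k\log(\sqrt k/\beta)$, so that $\psi(k)\ge\frac12k\log k$. Since $\psi(k)/k$ is increasing,
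\begin{equation}\label{eq:psi}
\psi(k)\ge\frac k\kappa\log\frac1\eps\quad\text{if }k\ge\kappa,\qquad
\psi(k)<\frac k{\kappa-1}\log\frac1\eps\quad\text{if }2\le k\le\kappa-1.
\end{equation}

Finally, we recall a theorem of Warren \cite{Warren}. If $S\ge r$, then $S$ real polynomials of degree at most $D$ in $r$ variables take at most $(11DS/r)^r$ different sign patterns in $\{-1,1\}^S$.

\section{Preserving Katz and eigenvector centrality with a sparse complement}\label{sec:upper}

\subsection{Graphs with loops}

The first step is to show that the whole curve $w(t)$ stays close to a subspace of small dimension. The argument is the classical one for the superlinear convergence of Krylov methods \cite{Winther}, adapted to give an entrywise bound that is uniform in $t$.

\begin{lemma}\label{lem:krylov}
Let $A\in\G(n,p,\beta)$ and $k\ge1$. Let $\LL$ be the span of the eigenvectors of $A$ whose eigenvalues exceed $\rho(A)/2$ in modulus, and let $\V=\LL+\operatorname{span}\{e,Ae,\dots,A^ke\}$. Then $\dim\V\le k+1+4/p^2$, and for every admissible $t$ there is a vector $r$ such that
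\[ w(t)-r\in\V,\qquad \|r\|_\infty\le\frac2p\left(\frac{4\beta}{p\sqrt k}\right)^k. \]
\end{lemma}

\begin{proof}
The squares of the eigenvalues of $A$ add up to at most $n^2$, so $\dim\LL\le4/p^2$. Let $P$ be the orthogonal projector onto $\LL^\perp$. Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $AP$ in order of non-increasing modulus, followed by zeros, so that $|t\mu_j|\le1/2$. The largest singular value of $A$ has been removed in $AP$, and $ee^T$ has rank one. Hence the Eckart--Young theorem gives $\sum_j\mu_j^2\le\|A-ee^T\|_F^2\le\beta^2n^2$.

Define
\[ g(x)=\frac1{1-tx}\prod_{j=1}^k\frac{t(x-\mu_j)}{1-t\mu_j}. \]
The product equals $1$ at $x=1/t$, so $q(x)=(1-tx)^{-1}-txg(x)$ is a polynomial of degree at most $k$. For $r=tAg(A)Pe$ we thus have
\[ w(t)-r=q(A)e+tAg(A)(I-P)e\in\V. \]
Let $x$ be an eigenvalue of $A$ on $\LL^\perp$. Either $x$ is one of $\mu_1,\dots,\mu_k$, and $g(x)=0$, or $|x|\le|\mu_j|$ for all $j\le k$. In both cases, the AM--GM inequality and $t\le1/(pn)$ give
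\[ |g(x)|\le2\prod_{j=1}^k4t|\mu_j|\le2\left(\frac{4\beta}{p\sqrt k}\right)^k. \]
The rows of $A$ have Euclidean norm at most $\sqrt n$, so $\|r\|_\infty\le t\sqrt n\,\|g(A)Pe\|_2$. The claim follows from $\|Pe\|_2\le\sqrt n$.
\end{proof}

It is now natural to look for a sparse reweighting $B_0$ of $B$ that agrees with $B$ on $\V$, and Carath\'eodory's theorem provides one with at most $n\dim\V$ edges. With a negative parameter this is not enough. For example, if $A=\frac14ee^T$ and $n$ is even, then $\V$ is spanned by $e$, and $B_0$ could be a perfect matching with weights $3n/4$. The matrix $I+tB_0$ is then singular at the admissible value $t=4/(3n)$. We must therefore control the spectrum as well.

Lemma \ref{lem:sparse} does so at an asymptotically negligible cost. Its proof uses the barrier function of \cite{BSS} within the partial colouring scheme of \cite{RR}, as in \cite{LWZ}; see also \cite{PV}. Those works give bounds up to constant factors, whereas we need the number of edges to match the number of constraints asymptotically.

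\begin{lemma}\label{lem:sparse}
Let $M$ be a symmetric non-negative $n\times n$ matrix with $Me\le e$. Let $\V\subseteq\R^n$ be a subspace of dimension at most $d$ that contains $e$. Then there is a reweighting $M_0$ of $M$, with at most $(d+d^{4/5})n$ edges, such that
\[ (M_0-M)\V=\{0\},\qquad\|M_0-M\|_2\le400\,d^{-1/10}. \]
\end{lemma}

\begin{proof}
Let $\gamma=d^{-1/5}/4$. Suppose that $M$ has $m>(1+4\gamma)dn$ edges; as $\gamma\le1/4$, this implies $dn<(1-2\gamma)m$. We show how to remove a fraction $\gamma/2$ of the edges.

For an edge $f=(i,j)$ put $Y_f=e_ie_j^T+e_je_i^T$, and write $M=\sum_fx_fY_f$ with $x_f>0$. For $y\in\R^m$ let $E(y)=\sum_fy_fx_fY_f$, and define
\[ K=\{y\in[-1,1]^m:E(y)\V=\{0\}\},\qquad\eta=\frac1\gamma\sqrt{\frac{2n}m}. \]
On the set of pairs $(u,y)$ with $y\in K$ and $u>\|E(y)\|_2$, consider
\[ F(u,y)=u+\frac{\eta^2}n\tr(R_++R_-)-\frac\eta m\|y\|_2^2,\qquad R_\pm=(uI\pm E(y))^{-1}. \]
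Since $F\ge u-\eta+\eta^2n^{-1}(u-\|E(y)\|_2)^{-1}$, the sublevel sets of $F$ are compact. Let $(u,y)$ be a minimizer. From $F(\eta,0)=3\eta$ we get
\begin{equation}\label{eq:step}
\|E(y)\|_2<u\le4\eta.
\end{equation}
Because $\partial F/\partial u=0$, the non-negative numbers $a_i=\frac{\eta^2}n(R_+^2+R_-^2)_{ii}$ add up to $1$. Moreover $(R_\pm)_{ii}\le((R_\pm^2)_{ii})^{1/2}\le\sqrt{na_i}/\eta$.

Let $H\in\R^{m\times m}$ be the Hessian with respect to $y$ of the trace term of $F$, at the minimizer. It is positive semidefinite, since
\[ z^THz=\frac{2\eta^2}n\sum_\pm\tr\bigl(R_\pm^2E(z)R_\pm E(z)\bigr). \]
For positive definite $R$ and $f=(i,j)$, the Cauchy--Schwarz and AM--GM inequalities give
\begin{align*}
\tr(R^2Y_fRY_f)&=(R^2)_{ii}R_{jj}+(R^2)_{jj}R_{ii}+2(R^2)_{ij}R_{ij}\\
&\le2(R^2)_{ii}R_{jj}+2(R^2)_{jj}R_{ii}.
\end{align*}
Therefore
\[ H_{ff}\le\frac{4\sqrt n}\eta x_f^2\bigl(a_i\sqrt{a_j}+a_j\sqrt{a_i}\bigr)\le\frac{4\sqrt n}\eta x_f^2(a_i+a_j)^{3/2}. \]
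Now $\sum_fx_f\le n$ and $\sum_{f=(i,j)}x_f(a_i+a_j)=a^TMe\le1$. By H\"older's inequality,
\begin{equation}\label{eq:trace}
\tr H^{1/2}\le\sum_f\sqrt{H_{ff}}\le\frac{2n^{1/4}}{\sqrt\eta}\sum_{f=(i,j)}x_f^{1/4}\bigl(x_f(a_i+a_j)\bigr)^{3/4}\le2\sqrt{\frac n\eta}.
\end{equation}

Let $\nu$ be the number of edges with $|y_f|<1$. The vectors $z$ that are supported on these edges and satisfy $E(z)\V=\{0\}$ form a space of dimension at least $\nu-dn$. From $y$ one can move a little in both directions $\pm z$, so minimality forces $z^THz\ge(2\eta/m)\|z\|_2^2$ on this space. By the Courant--Fischer theorem, $H$ has at least $\nu-dn$ eigenvalues that are at least $2\eta/m$. Then \eqref{eq:trace} yields
\[ \nu\le dn+\frac{\sqrt{2nm}}\eta=dn+\gamma m<(1-\gamma)m. \]
Thus more than $\gamma m$ entries of $y$ equal $\pm1$. Replacing $y$ by $-y$ if necessary, which preserves both $y\in K$ and \eqref{eq:step}, at least $\gamma m/2$ of them equal $-1$. So $M+E(y)$ is a reweighting of $M$ with at most $(1-\gamma/2)m$ edges. It agrees with $M$ on $\V$, and in particular has the same row sums.

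Repeat this step until at most $(1+4\gamma)dn=(d+d^{4/5})n$ edges remain. The step that precedes the last one by $j$ places starts from at least $dn(1-\gamma/2)^{-j}$ edges. Adding up \eqref{eq:step}, we obtain
\[ \|M_0-M\|_2\le\frac{4\sqrt2}{\gamma\sqrt d}\sum_{j\ge0}\left(1-\frac\gamma2\right)^{j/2}\le\frac{16\sqrt2}{\gamma^2\sqrt d}\le400\,d^{-1/10}.\qedhere \]
\end{proof}

The spectral error in Lemma \ref{lem:sparse} is far larger than the accuracy we aim for. Its only role is to keep the linear system stable, while the accuracy comes from Lemma \ref{lem:krylov}.

\begin{theorem}\label{thm:main}
For every $\sigma>0$ there is $k_0=k_0(p,\sigma)$ with the following property. Let $A\in\G(n,p,\beta)$ with $n\ge2$, let $0<\eps\le1/n$, and let $\kappa=\kappa(\eps,\beta)$. Then $A$ has an $\eps$-complement that is a reweighting of $B=ee^T-A$ and has at most
\[ \max\{(1+\sigma)\kappa,\,k_0\}\,n \]
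edges.
\end{theorem}

\begin{proof}
Let $k=\max\{\lceil(1+\sigma/2)\kappa\rceil,k_1\}$, where $k_1=k_1(p,\sigma)$ is sufficiently large. Take $\LL$ and $\V$ from Lemma \ref{lem:krylov}, and apply Lemma \ref{lem:sparse} to $M=B/n$ with $d=k+1+\lfloor4/p^2\rfloor$. We get a reweighting $B_0=B+E$ with at most $(d+d^{4/5})n$ edges, which is within the stated bound for a suitable $k_0$. The matrix $E$ is symmetric and satisfies
\begin{equation}\label{eq:E}
E\V=\{0\},\qquad\|E\|_2\le400\,nk^{-1/10},\qquad\|E\|_\infty\le2n.
\end{equation}
The last inequality holds because $B_0$ and $B$ are non-negative and have the same row sums.

Fix an admissible $t$, and let $N=t(I-tA)^{-1}E$. Since $E$ is symmetric and vanishes on $\LL$, its range lies in $\LL^\perp$. For $y\in\LL^\perp$, the vector $z=(I-tA)^{-1}y$ satisfies $\|z\|_2\le2\|y\|_2$. From $z=y+tAz$ we also get
\[ \|z\|_\infty\le\|y\|_\infty+t\sqrt n\,\|z\|_2\le\frac3p\|y\|_\infty. \]
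Hence, however close $t$ is to $\rho(A)^{-1}$,
\[ \|N\|_2\le\theta:=800\,p^{-1}k^{-1/10},\qquad\|N\|_\infty\le\Gamma:=6/p^2. \]
For large $k_1$ we have $\theta<1$, and the number $\alpha=\log(2\Gamma)/\log(1/\theta)$ satisfies $0<\alpha\le C/\log k\le1$. As $\Gamma\theta^\alpha=1/2$, for all $j\ge1$
\[ \|N^j\|_\infty\le\min\{\Gamma^j,\sqrt n\,\theta^j\}\le(\Gamma^j)^{1-\alpha}(\sqrt n\,\theta^j)^\alpha\le n^{\alpha/2}2^{-j}. \]

The matrix $I-t(A-E)=(I-tA)(I+N)$ is invertible. Let
\[ \widehat w=(I-t(A-E))^{-1}e=(I+N)^{-1}w. \]
With $r$ as in Lemma \ref{lem:krylov}, we have $Nw=Nr$, so $\widehat w-w=\sum_{j\ge1}(-N)^jr$. Since $w\ge e$, it follows that
\[ |\widehat w-w|\le\delta w,\qquad\delta:=\frac2p\,n^{\alpha/2}\left(\frac{4\beta}{p\sqrt k}\right)^k. \]
By \eqref{eq:psi}, $\psi(k)\ge(1+\sigma/2)\log(1/\eps)\ge\log n$. Together with $\psi(k)\ge\frac12k\log k$, this gives, for large $k_1$,
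\[ \log(3\delta)\le\frac{C\log n}{\log k}+Ck-\psi(k)\le-\left(1-\frac{3C}{\log k}\right)\psi(k)\le\log\eps. \]
In particular $\delta\le1/3$ and $\widehat w>0$. By \eqref{eq:SM} with $X=A-E$, the matrix $I+tB_0$ is invertible and $v_0=\widehat w/(1+te^T\widehat w)$. Comparing with $v=w/(1+te^Tw)$, each ratio $(v_0)_i/v_i$ lies between $(1-\delta)/(1+\delta)$ and $(1+\delta)/(1-\delta)$. Therefore $|v_0-v|\le3\delta v\le\eps v$.
\end{proof}

A few comments are in order. First, take $\eps=n^{-a}$ with fixed $a\ge1$. Every graph in $\G(n,p,1)$ then has an $\eps$-complement with at most $(2a+o(1))\,n\log n/\log\log n$ edges. If $\beta\le n^{-c}$ for a fixed $c>0$, then $\kappa\le\max\{2,\lceil a/c\rceil\}$, and $O(n)$ edges suffice even when $B$ has no zero entries.

Second, the construction preserves eigenvector centrality \emph{exactly}. A non-negative Perron vector $z$ of $A$ lies in $\LL$, so $Ez=0$ and, writing $\rho=\rho(A)$,
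\[ (I+B_0/\rho)z=(e^Tz/\rho)\,e. \]
Suppose that $\rho$ is a simple eigenvalue. The matrix $I-(A-E)/\rho$ leaves $\LL$ and $\LL^\perp$ invariant. It is positive definite on $\LL^\perp$, because $\|E\|_2/\rho\le\theta/2<1/2$, and positive semidefinite on $\LL$ with kernel spanned by $z$. Adding $ee^T/\rho$ makes it positive definite, so $(I+B_0/\rho)^{-1}e$ exists and is a positive multiple of $z$.

Third, the growth of $\kappa$ is entirely the price of serving all parameters at once. For a single admissible $t$, one can run the same proof with $\V=\LL+\operatorname{span}\{e,w(t)\}$ and $d$ a large constant. Then $Nw=0$, and one obtains $v_0(t)=v(t)$ exactly with at most $Cn$ edges.

\subsection{Graphs without loops}

For a graph without loops, \cite{NW} uses the complement $ee^T-I-A$ and the parameter $-t/(1+t)$. Theorem \ref{thm:main} carries over.

\begin{theorem}\label{thm:loopless}
In the setting of Theorem \ref{thm:main}, suppose that $A$ has zero diagonal, and let $B'=ee^T-I-A$. There is a reweighting $B_0'$ of $B'$, with at most $\max\{(1+\sigma)\kappa,k_0\}\,n$ edges, such that for every admissible $t$ and $s=t/(1+t)$ the matrix $I+sB_0'$ is invertible and
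\[ \bigl|(I+sB_0')^{-1}e-(I+sB')^{-1}e\bigr|\le\eps\,(I+sB')^{-1}e. \]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:sparse} to $B'/n$ instead of $B/n$, and write $B_0'=B'+E$. Then $E$ is symmetric and satisfies \eqref{eq:E}, which is all that the rest of the proof of Theorem \ref{thm:main} uses. So $B+E$ is an $\eps$-complement of $A$. The statement follows from the identities $(1+t)(I+sB')=I+tB$ and $(1+t)(I+sB_0')=I+t(B+E)$.
\end{proof}

\subsection{Reweighting the original graph}

Thresholding can also be applied to $A$ rather than to $B$ \cite[Section 3.3]{NW}, and the same is true of reweighting. With a positive parameter, stability follows from non-negativity. Hence neither Lemma \ref{lem:sparse} nor the restriction $\eps\le1/n$ is needed.

\begin{theorem}\label{thm:direct}
For every $\sigma>0$ there is $k_0=k_0(p,\sigma)$ such that, for all $0<\eps<1$, every $A\in\G(n,p,\beta)$ has an $\eps$-sparsifier that is a reweighting of $A$ with at most $\max\{(1+\sigma)\kappa(\eps,\beta),k_0\}\,n$ edges.
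\end{theorem}

\begin{proof}
Choose $k$, $d$ and $\V$ as in the proof of Theorem \ref{thm:main}. The condition $(A_0-A)\V=\{0\}$ is a system of at most $dn$ linear equations in the weights of the edges of $A$, and $A_0=A$ is a non-negative solution. By Carath\'eodory's theorem for cones, there is a non-negative solution with at most $dn$ edges. As $e\in\V$, we have $\|A_0-A\|_\infty\le2n$. With $r$ as in Lemma \ref{lem:krylov},
\[ (I-tA_0)w=e-t(A_0-A)r,\qquad\|t(A_0-A)r\|_\infty\le\delta:=\frac4{p^2}\left(\frac{4\beta}{p\sqrt k}\right)^k. \]
As before, $\log(2\delta)\le Ck-\psi(k)\le\log\eps$ for large $k_1$, so $\delta<1/2$. Then $tA_0w<w$ in every entry, which implies $\rho(tA_0)<1$. Multiplying by the non-negative matrix $(I-tA_0)^{-1}$ gives $|w-w_0|\le\delta w_0$. Hence $w_0\le2w$ and $|w-w_0|\le\eps w$.
\end{proof}

\section{How many edges are necessary: Lower bounds for scores and for rankings}\label{sec:lower}

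Both lower bounds rest on a graph with $k+1$ classes of nodes whose scores, as functions of $t$, are linearly independent in a quantitative sense. Fix integers $k\ge2$ and $h\ge1$ such that $\gamma:=kh/n\le1/2$. Split the nodes into classes $V_1,\dots,V_k$ of size $h$ and one class $V_0$ of size $(1-\gamma)n$. Put
\[ b=\frac{(1-p)\beta}2,\qquad t_l=\frac{k+l}{2kn}\in\left[\frac1{2n},\frac1n\right]\quad(l=0,\dots,k). \]
If $B$ is any symmetric matrix with entries in $(0,b]$, then $A=ee^T-B$ lies in $\G(n,p,\beta)$ and $\rho(A)<n$. In particular all the $t_l$ are admissible.

\begin{lemma}\label{lem:hard}
There is a symmetric matrix $B$, constant on each block $V_a\times V_{a'}$ and with entries in $[b/4,3b/4]$, that has the following property. The vector $v(t)$ is constant on each class and, if $W_{la}$ is the value of $v(t_l)$ on $V_a$ for $0\le l,a\le k$, then $W$ is invertible and
\[ \|W^{-1}\|_\infty\le\Lambda:=\left(\frac{C_0\sqrt{k\log k}}{b\gamma}\right)^k, \]
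where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
The space $\mathcal U$ of vectors that are constant on each class has the following orthonormal basis. Let $\phi_0=e/\sqrt n$. Let $\phi_1$ equal $-\sqrt{\gamma/((1-\gamma)n)}$ on $V_0$ and $\sqrt{(1-\gamma)/(\gamma n)}$ elsewhere. For $2\le j\le k$, let $\phi_j$ vanish on $V_0$ and equal
\[ \sqrt{\frac2{\gamma n}}\,\cos\frac{\pi(j-1)(2a-1)}{2k} \]
on $V_a$, for $1\le a\le k$. All entries of these vectors have modulus at most $\sqrt{2/(\gamma n)}$.

For independent uniform signs $\xi_j$, let $Z=\sum_{j=1}^k\xi_j(\phi_{j-1}\phi_j^T+\phi_j\phi_{j-1}^T)$. Each entry of $Z$ is a sum of $k$ independent centred terms of modulus at most $4/(\gamma n)$. By Hoeffding's inequality, it exceeds $16\sqrt{k\log k}/(\gamma n)$ in modulus with probability at most $2k^{-8}$. There are $(k+1)^2$ blocks and $2(k+1)^2k^{-8}<1$, so we can fix signs for which no entry does. Define
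\[ B=\frac b2ee^T+n\mu Z,\qquad\mu=\frac{b\gamma}{64\sqrt{k\log k}}. \]
The entries of $B$ lie in $[b/4,3b/4]$. The space $\mathcal U$ is invariant under $B$, so it contains $v(t)$. In the basis $\phi_0,\dots,\phi_k$, the restriction of $B/n$ is a tridiagonal matrix $T$ with diagonal $(b/2,0,\dots,0)$ and off-diagonal entries $\pm\mu$. Moreover $\|T\|_2\le\|B/n\|_2\le1/2$.

Let $c\in\R^{k+1}$ satisfy $\|Wc\|_\infty\le1$. By homogeneity, it suffices to show that $\|c\|_\infty\le\Lambda$. Let $y\in\mathcal U$ be the vector whose entries on $V_a$ add up to $c_a$, and set
\[ f(\tau)=y^T(I+\tau B/n)^{-1}e,\qquad D(\tau)=\det(I+\tau T). \]
Then $|f(nt_l)|=|(Wc)_l|\le1$, and $Df$ is a polynomial of degree at most $k$. On the complex disc $|\tau|\le1$ we have $2^{-k-1}\le|D(\tau)|\le2^{k+1}$. On the same disc, the moduli of the Lagrange basis polynomials for the equispaced nodes $nt_0,\dots,nt_k$ add up to at most
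\[ \sum_{l=0}^k\frac{2^k(2k)^k}{l!\,(k-l)!}=\frac{(8k)^k}{k!}\le24^k. \]
Interpolating $Df$ gives $|f|\le4\cdot96^k$ on the disc. By Cauchy's estimates, $|y^T(B/n)^je|\le4\cdot96^k$ for all $j\ge0$.

Since $T$ is tridiagonal, $\phi_j=q_j(B/n)\phi_0$ for the polynomials defined by $q_{-1}=0$, $q_0=1$ and
\[ T_{j+1,j}\,q_{j+1}(x)=(x-T_{jj})q_j(x)-T_{j-1,j}\,q_{j-1}(x). \]
By induction, the moduli of the coefficients of $q_j$ add up to at most $(2/\mu)^j$. Thus $\sqrt n\,|y^T\phi_j|\le4(192/\mu)^k$ for $0\le j\le k$, and finally
\[ |c_a|\le\sqrt n\,\|y\|_2\le4\sqrt{k+1}\,(192/\mu)^k\le\Lambda.\qedhere \]
\end{proof}

\subsection{Approximating the scores}

The leading constant in Theorems \ref{thm:main} and \ref{thm:direct} cannot be improved, even if one may use edges that are absent from the given graph.

\begin{theorem}\label{thm:lowerscores}
For every $0<\sigma<1$ there is $k_0=k_0(p,\sigma)$ with the following property. If $\kappa=\kappa(\eps,\beta)$ satisfies $k_0\le\kappa\le n/k_0$, then there is $A\in\G(n,p,\beta)$ such that every $\eps$-complement and every $\eps$-sparsifier of $A$ has at least $(1-\sigma)\kappa n$ edges.
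\end{theorem}

\begin{proof}
Let $k=\lfloor(1-\sigma/2)(\kappa-1)\rfloor$ and $h=\lceil n/(k\log k)\rceil$, so that
\[ \frac1{\log k}\le\gamma\le\frac1{\log k}+\frac kn. \]
For large $k_0$ we have $\gamma\le1/2$, $\eps\le1/2$ and $(1-\gamma)k\ge(1-\sigma)\kappa$. Take $B$ from Lemma \ref{lem:hard} and $A=ee^T-B$.

If $B_0$ is an $\eps$-complement, then $|v-v_0|\le2\eps v_0$. As $I+tB_0$ is non-negative,
\[ |t(B_0-B)v|=|(I+tB_0)(v-v_0)|\le2\eps(I+tB_0)v_0=2\eps e. \]
If $A_0$ is an $\eps$-sparsifier, then similarly
\[ |t(A_0-A)w|=|(I-tA_0)(w_0-w)|\le2\eps(w_0+tA_0w_0)\le4\eps w_0\le6\eps w. \]
Recall that $v$ is a positive multiple of $w$ and that $v\le e$. Writing $(M,M_0)$ for either $(B,B_0)$ or $(A,A_0)$, we have in both cases
\begin{equation}\label{eq:residual}
|t(M_0-M)v(t)|\le6\eps e\qquad\text{for all admissible }t.
\end{equation}

Fix $i\in V_0$ and let $c_a=\sum_{j\in V_a}(M_0-M)_{ij}$. Evaluating \eqref{eq:residual} at $t_0,\dots,t_k$ gives $\|Wc\|_\infty\le12\eps n$, so $\|c\|_\infty\le12\eps n\Lambda$. Suppose that, for some $a\ge1$, $M_0$ has no edge between $i$ and $V_a$. All entries of $M$ are at least $b/4$, so $|c_a|\ge bh/4=b\gamma n/(4k)$. For large $k_0$ this implies
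\[ \log\frac1\eps\le\log\frac{48k\Lambda}{b\gamma}\le\psi(k)+\log\frac1\beta+Ck\log\log k\le\left(1+\frac\sigma2\right)\psi(k), \]
where we used $\log(1/\beta)\le\psi(k)/k$ and $\psi(k)\ge\frac12k\log k$. But \eqref{eq:psi} gives $\psi(k)<(1-\sigma/2)\log(1/\eps)$, a contradiction.

Hence every node of $V_0$ is joined in $M_0$ to each of $V_1,\dots,V_k$. This accounts for $(1-\gamma)nk\ge(1-\sigma)\kappa n$ distinct edges.
\end{proof}

\begin{remark}
Reweighting is essential. For the same graph, $v(1/n)=e-Bv(1/n)/n\ge e/2$. So by \eqref{eq:residual}, an $\eps$-complement obtained by merely deleting edges of $B$ lacks at most $48\eps n/b$ entries in each row. For $\beta=1$ and $\eps\le1/n$, thresholding can thus remove only $O(n)$ of the $n(n+1)/2$ edges.
\end{remark}

\subsection{Recovering only the ranking}

A sparse graph might produce the right ranking with very different scores. We now allow this, together with signed weights, directed edges and an arbitrary change of parameter. In particular, the next definition covers the non-symmetric complements $eu^T-A$ of \cite[Section 3.3]{NW} and their thresholded versions.

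\begin{definition}
A matrix $X\in\R^{n\times n}$ \emph{reproduces the $\eps$-rankings} of $A$ if, for every admissible $t$, there is $s\in\R$ such that $I-sX$ is invertible and $u=(I-sX)^{-1}e$ satisfies $u_i>u_j$ whenever $w_i(t)\ge(1+\eps)w_j(t)$.
\end{definition}

Every $(\eps/3)$-complement has this property, with $s=-t$. For $\eps\le1/n$, Theorem \ref{thm:main} and \eqref{eq:psi} therefore provide such a matrix with at most $Cn\min\{\kappa,n\}$ nonzero entries.

\begin{theorem}\label{thm:lowerranks}
There are $c,k_0>0$, depending only on $p$, with the following property. Let $\eps\le n^{-5}$ and $\kappa=\kappa(\eps,\beta)$, and suppose that $\min\{\kappa,n\}\ge k_0$. Then there is $A\in\G(n,p,\beta)$ such that every matrix that reproduces the $\eps$-rankings of $A$ has at least $c\,n\min\{\kappa,n\}$ nonzero entries.
\end{theorem}

\begin{proof}
Let $k=\lfloor c_1\min\{\kappa,n\}\rfloor$, where $0<c_1\le1/2$ is small and $k_0$ is large in terms of $c_1$. Let $h=\lfloor n/(2k)\rfloor$, so that $1/4\le\gamma\le1/2$, and take $B,W,\Lambda$ from Lemma \ref{lem:hard}. By \eqref{eq:psi}, $\log\Lambda\le C\psi(k)\le2Cc_1\log(1/\eps)$. We can thus choose $c_1$ so that $\Lambda\le\eps^{-1/20}$. For large $n$ we also have $32n^4\le n^{9/2}\le\eps^{-9/10}$, and hence
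\begin{equation}\label{eq:delta}
\delta:=\frac1{8\Lambda^2n^3}\qquad\text{satisfies}\qquad\frac\delta{4n}\ge\eps.
\end{equation}

Pick one node $j_a\in V_a$ for each $a=0,\dots,k$. Let $Q=V_0\setminus\{j_0\}$ and $q=|Q|\ge n/2-1$. We claim that the nodes of $Q$ can be given arbitrary rankings at $t_0,\dots,t_k$. Indeed, let $\pi_0,\dots,\pi_k$ be any bijections $Q\to\{1,\dots,q\}$. For $i\in Q$, let
\[ y^{(i)}=\delta\,W^{-1}(\pi_0(i),\dots,\pi_k(i))^T. \]
Let $\Delta$ be the symmetric matrix with entries $y^{(i)}_a$ in the positions $(i,j_a)$ and $(j_a,i)$, and zeros elsewhere. Then
\[ (\Delta v(t_l))_i=\delta\pi_l(i)\quad(i\in Q),\qquad\max_{i,j}|\Delta_{ij}|\le\Lambda\delta n<\frac b4,\qquad\|\Delta\|_\infty\le\Lambda\delta n^2, \]
where we used $\Lambda\ge1/b$. So $\widetilde B=B+\Delta$ has entries in $(0,b]$, and $\widetilde A=ee^T-\widetilde B$ lies in $\G(n,p,\beta)$.

Fix $t=t_l$ and let $\widetilde v=(I+t\widetilde B)^{-1}e$. We have $\|t\widetilde B\|_\infty\le1/2$ and $\widetilde v-v=-t(I+t\widetilde B)^{-1}\Delta v$. Thus $\|\widetilde v-v\|_\infty\le2\Lambda\delta n$ and
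\[ \|\Delta(\widetilde v-v)\|_\infty\le2\Lambda^2\delta^2n^3=\delta/4. \]
The rows of $B$ indexed by $Q$ coincide. Therefore, if $i,j\in Q$ and $\pi_l(i)<\pi_l(j)$,
\[ \widetilde v_i-\widetilde v_j=t\bigl((\Delta\widetilde v)_j-(\Delta\widetilde v)_i\bigr)\ge\frac{t\delta}2\ge\frac\delta{4n}\ge\eps\,\widetilde v_j, \]
by \eqref{eq:delta} and $\widetilde v\le e$. So, at $t_l$, the Katz scores of $\widetilde A$ order $Q$ according to $\pi_l$, with ratios at least $1+\eps$. This proves the claim.

Suppose now that, for each of the $(q!)^{k+1}$ choices of $(\pi_0,\dots,\pi_k)$, the $\eps$-rankings of $\widetilde A$ are reproduced by a matrix $X$ with at most $m\le n^2$ nonzero entries. Let $s_l$ be the parameter that $X$ uses for $t_l$. There are at most $n^{2m}$ ways to choose $m$ positions containing the nonzero entries. Once they are fixed, $(\pi_0,\dots,\pi_k)$ is determined by the signs, all nonzero, of
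\[ \det(I-s_lX)\,(e_i-e_j)^T\operatorname{adj}(I-s_lX)\,e,\qquad0\le l\le k,\quad i,j\in Q,\ i<j. \]
These are at most $n^3$ polynomials of degree at most $4n$ in $m+k+1\le n^3$ variables, namely the chosen entries of $X$ and $s_0,\dots,s_k$. By Warren's theorem with $S=n^3$, they take at most $(44n^4)^{m+k+1}$ sign patterns. For large $n$ we conclude that
\[ (q!)^{k+1}\le n^{7(m+k+1)}. \]
Since $\log q!\ge\frac13n\log n$ for large $n$, this gives $m\ge(k+1)(n/21-1)$, as required.
\end{proof}

Letting $\eps\to0$ shows that, for large $n$ and any $\beta>0$, some graph in $\G(n,p,\beta)$ needs $cn^2$ nonzero entries if \emph{all} its strict comparisons are to be reproduced for all $t$. In this sense, the exact sparse representation of \cite{NW} cannot extend to weighted graphs, however light their complements are. At polynomial accuracy, on the other hand, we can say exactly when it does extend.

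\begin{corollary}\label{cor:linear}
Fix $a\ge5$, let $\eps=n^{-a}$, and let $(\beta_n)$ be a sequence in $(0,1]$. The following are equivalent as $n\to\infty$.
\begin{enumerate}
\item[(i)] Every $A\in\G(n,p,\beta_n)$ has an $\eps$-complement with $O(n)$ edges.
\item[(ii)] The $\eps$-rankings of every $A\in\G(n,p,\beta_n)$ are reproduced by a matrix with $O(n)$ nonzero entries.
\item[(iii)] There is $c>0$ such that $\beta_n\le n^{-c}$ for all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For an integer $K\ge2$, the inequality $\kappa(\eps,\beta_n)\le K$ is equivalent to $\beta_n\le\sqrt K\,n^{-a/K}$. So (iii) holds if and only if $\kappa(\eps,\beta_n)$ is bounded, and in that case $\kappa(\eps/3,\beta_n)$ is bounded too. Theorem \ref{thm:main}, applied with accuracy $\eps/3$, then gives (i) and (ii). If instead $\kappa(\eps,\beta_n)$ is unbounded, then (ii) fails by Theorem \ref{thm:lowerranks}. Since $\kappa=O(\log n)$, Theorem \ref{thm:lowerscores} applies as well, and (i) fails.
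\end{proof}

\section{Conclusions}

For undirected weighted networks with weights in $[0,1]$ and spectral radius at least $pn$, we have determined how sparse the complement can be made without losing Katz centrality at any admissible parameter. When $\eps\le1/n$, $\kappa\to\infty$ and $\kappa=o(n)$, the worst case requires $(1+o(1))\,\kappa(\eps,\beta)\,n$ edges. Without any assumption on the size of the complement, polynomial accuracy thus costs $\Theta(n\log n/\log\log n)$ edges, whereas thresholding may have to keep almost all of them. Corollary \ref{cor:linear} identifies $\|B\|_F\le n^{1-c}$ as the weighted counterpart, for this purpose, of being very dense.

We have not treated directed networks, and for the recovery of rankings alone our bounds match only up to a constant factor. It also remains open whether an $\eps$-complement of optimal size can be computed in time nearly linear in the size of the input.

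\end{document}
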